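# Multilevel SIF preconditioning of block tridiagonal matrices: robustness for block H-matrices and level-independent bounds under block diagonal dominance

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Xin, Xia, Cauley, and Balakrishnan proved that multilevel structured incomplete factorization (SIF) with a fixed truncation rank never breaks down for the discrete Laplacian on a 2D or 3D box. We prove that the same algorithm never breaks down for any symmetric positive definite block tridiagonal matrix that is a block H-matrix. The partition tree is arbitrary as long as it does not split the diagonal blocks. The ranks may vary, and randomized compression is allowed. A five-point example shows that the block H-matrix condition cannot be relaxed by any fixed margin.

We also bound the multilevel condition number when truncated SVDs with relative tolerance $\tau<1$ are used. Let $\chi=(1+\tau)/(1-\tau)$. For block tridiagonal block H-matrices and $l$ levels, the condition number after preconditioning is at most $\chi^l$, however ill conditioned the matrix is. If the matrix is block diagonally dominant and all leaves have the same depth, it is bounded in terms of $\tau$ alone. If in addition each leaf contains many more than $1/(1-\tau)$ diagonal blocks, the bound is $(1+o(1))\chi$, which is the sharp one-level value.

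## 1. INTRODUCTION

Structured incomplete factorization (SIF) was introduced by Xia and Xin [2], building on [3], to precondition a symmetric positive definite (SPD) matrix $A$. Each off-diagonal block of a hierarchical partition is scaled by approximate factors of the neighboring diagonal blocks and is then compressed. One level of this process always gives an SPD preconditioner. With several levels, positive definiteness can be lost.

For $l$ levels and an absolute tolerance $\tau$, the analysis in [2] requires
$$\hat\epsilon\equiv[(1+\tau)^l-1]\,\kappa(A)<1,$$
and bounds the preconditioned condition number by $(1+\hat\epsilon)/(1-\hat\epsilon)$. Error propagation through the levels is also studied in [4]. Xin, Xia, Cauley, and Balakrishnan [1, Theorems 4.1 and 4.2] removed the requirement for the five-point and seven-point Laplacians on a box, with a common truncation rank at all levels. Their proof uses an eigenbasis shared by all the blocks. They examine the multilevel condition number only numerically.

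Other work obtains positive definiteness for all SPD matrices by changing the algorithm. Examples are the hierarchically semiseparable constructions in [5, 6] and the eSIF preconditioner [7]. The condition number bound for eSIF is $1+[(1+\tau^2)^l-1]\kappa(A)$, which still depends on both $l$ and $\kappa(A)$.

Here the SIF algorithm is left unchanged. Throughout, $A$ is block tridiagonal, the partition does not split its diagonal blocks, and arithmetic is exact. We prove the following.

1. Multilevel SIF is breakdown free for every block H-matrix, with any tree and any ranks (Theorem 3.1). No commutativity is needed. This covers Laplacians on arbitrary grid domains in any dimension, with arbitrary nonnegative potentials and arbitrary nonnegative coefficients within the slices.
2. The threshold in this hypothesis is sharp. Breakdown occurs for five-point Stieltjes matrices that miss it by an arbitrarily small amount (Proposition 3.1).
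3. For block H-matrices and truncated SVDs, the condition number has a bound free of $\kappa(A)$ (Theorem 4.1). For block diagonally dominant matrices and leaves of equal depth, it has a bound free of both $\kappa(A)$ and $l$, for every relative tolerance $\tau<1$ (Theorem 4.2).

Scalar comparison matrices built from block norms go back to Ostrowski [8] and to Feingold and Varga [9]. Comparison arguments are also the classical way to prove that incomplete factorizations exist [10, 11, 12]. They do not apply directly to SIF, because a compressed coupling block can have a larger norm than the block it replaces. We therefore compare normalized blocks of the inverses. The resulting theorem allows discarded singular values to be enlarged as well as removed, and the effectiveness bounds come from this freedom.

Section 2 sets up the scheme, Section 3 treats robustness, and Section 4 treats effectiveness. We use the following notation.

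- $\|\cdot\|$ is the 2-norm, and $\sigma_t(C)$ is the $t$th largest singular value of $C$.
- $X\preceq Y$ means that $Y-X$ is positive semidefinite.
- $\kappa(\tilde A^{-1}A)$ is the ratio of the extreme eigenvalues of $\tilde A^{-1}A$.
- The letters $p,i,j,c$ denote tree nodes, and $a,b,k,v,w$ denote block indices.
- $E_v$ is block column $v$ of an identity matrix whose order is clear from the context.

## 2. MULTILEVEL SIF PRECONDITIONING FOR BLOCK TRIDIAGONAL MATRICES

### 2.1. Review of the multilevel scheme

Let $A$ be symmetric and block tridiagonal, with SPD diagonal blocks $A_{11},\dots,A_{MM}$ of arbitrary sizes and with $A_{k,k+1}=-B_k$. A binary tree organizes the partition. Its root is $\{1:M\}$, and a nonleaf node $p=\{a:b\}$ has children
$$i=\{a:k\},\qquad j=\{k+1:b\}.$$
We keep this notation whenever a nonleaf node $p$ is discussed, and call $k$ the *cut* of $p$. The principal submatrix of $A$ on $p$ is $A_p$.

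At a leaf, the SIF scheme sets $\tilde A_p=A_p$. At a nonleaf node, it uses factorizations $\tilde A_i=\tilde L_i\tilde L_i^T$ and $\tilde A_j=\tilde L_j\tilde L_j^T$ to form the scaled off-diagonal block
$$C_p=-\tilde L_i^{-1}E_kB_kE_{k+1}^T\tilde L_j^{-T}.$$
It compresses $C_p$ to $\tilde C_p$ and sets
$$\tilde A_p=\begin{pmatrix}\tilde L_i&\\&\tilde L_j\end{pmatrix}\begin{pmatrix}I&\tilde C_p\\ \tilde C_p^T&I\end{pmatrix}\begin{pmatrix}\tilde L_i^T&\\&\tilde L_j^T\end{pmatrix}.\tag{1}$$
This matrix is SPD exactly when $\|\tilde C_p\|<1$. Otherwise the scheme *breaks down*. The matrix at the root is the preconditioner $\tilde A$. Changing the square factors changes $C_p$ only by orthogonal transformations, so this description covers both the Cholesky and the ULV versions in [1, 2].

Put
$$G^p=\tilde A_p^{-1},\qquad X=G^i_{kk},\qquad Y=G^j_{k+1,k+1},\qquad K_p=X^{1/2}B_kY^{1/2}.$$
The matrices $\Omega_i=\tilde L_i^{-1}E_kX^{-1/2}$ and $\Omega_j=\tilde L_j^{-1}E_{k+1}Y^{-1/2}$ have orthonormal columns, and $C_p=-\Omega_iK_p\Omega_j^T$. Thus $C_p$ and $K_p$ have the same nonzero singular values.

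We consider compressions of the form $\tilde C_p=-\Omega_i\tilde K_p\Omega_j^T$. Then $\tilde A_p$ is block tridiagonal with the same diagonal blocks as $A_p$, and the step at $p$ replaces $B_k$ by
$$\tilde B_k=X^{-1/2}\tilde K_pY^{-1/2}.\tag{2}$$

### 2.2. Comparison matrices and admissible compressions

A *comparison matrix* for $A$ is a symmetric tridiagonal $M\times M$ matrix $J$ with
$$J_{vv}=1,\qquad J_{k,k+1}=-\mu_k<0,\qquad \mu_k\ge\|A_{kk}^{-1/2}B_kA_{k+1,k+1}^{-1/2}\|.$$
We call $A$ a *block H-matrix* if it has an SPD comparison matrix. We call it *block diagonally dominant* if one may take $\mu_k=1/2$ for all $k$. This is a special case, since that $J$ is SPD.

Fix an SPD comparison matrix $J$. Its principal submatrices $J_p$ are irreducible Stieltjes matrices, so $g^p=J_p^{-1}$ has positive entries. The scalar counterpart of $K_p$ is
$$s_p=\mu_k\sqrt{g^i_{kk}\,g^j_{k+1,k+1}}.$$
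Applying (1) to $J_p$ without compression shows that $s_p<1$.

A compression is *admissible* if it has the form above and
$$\|\tilde K_p\|\le\max\{\|K_p\|,s_p\}.\tag{3}$$
A truncated SVD of any rank is admissible. So is a randomized approximation $QQ^TC_p$, where $Q$ has orthonormal columns in the range of $C_p$, with or without a further SVD truncation. The *exact* compression $\tilde K_p=K_p$ leaves $B_k$ unchanged and is also admissible.

Two reductions will be used. First, the scheme and $J$ are invariant under block diagonal congruence, so we may assume $A_{vv}=I$. Second, a leaf may be split further by exact compressions without changing $\tilde A$.

### 2.3. Inverses of the preconditioners

**Lemma 2.1.** *Suppose $\tilde A_i$ and $\tilde A_j$ are SPD and $\|\tilde K_p\|<1$. Let*
$$\bar G=\operatorname{diag}(G^i,G^j),\qquad Z=\begin{pmatrix}E_kX^{-1/2}&E_{k+1}Y^{-1/2}\end{pmatrix},\qquad \mathcal K=\begin{pmatrix}0&\tilde K_p\\ \tilde K_p^T&0\end{pmatrix}.$$
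*Then*
$$G^p=\bar G+\bar GZ\left[(I-\mathcal K)^{-1}-I\right]Z^T\bar G,\qquad Z^TG^pZ=(I-\mathcal K)^{-1}.\tag{4}$$

*Proof.* We have $\tilde A_p=\bar G^{-1}-Z\mathcal KZ^T$ and $Z^T\bar GZ=I$. Both identities follow by multiplication. ∎

For an SPD block matrix $G$, define
$$\rho_{vw}(G)=\|G_{vv}^{-1/2}G_{vw}G_{ww}^{-1/2}\|,\qquad G_{v|w}=G_{vv}-G_{vw}G_{ww}^{-1}G_{wv}.$$
In statistical terms, $\rho_{vw}$ is the largest canonical correlation. It is symmetric in $v,w$ and invariant under block diagonal congruence. For $\rho\ge0$,
$$\rho_{vw}(G)\le\rho\iff G_{v|w}\succeq(1-\rho^2)G_{vv}.\tag{5}$$

The next lemma is a form of the well-known product structure of block tridiagonal inverses [13].

**Lemma 2.2.** *Let $H$ be SPD and block tridiagonal, and let $G=H^{-1}$.*

*(a) For $v<w$, $\rho_{vw}(G)\le\prod_{k=v}^{w-1}\rho_{k,k+1}(G)$, with equality if the blocks are scalars.*

*(b) $G_{v|v+1}$ depends only on the principal submatrix of $H$ with block indices at most $v$.*

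*Proof.* Let $R$ be the last diagonal block of the inverse of that submatrix. The block rows of $HG=I$ with indices at most $v$ give
$$G_{vv}=R-RH_{v,v+1}G_{v+1,v},\qquad G_{vw}=-RH_{v,v+1}G_{v+1,w}\quad(w>v).$$
Taking $w=v+1$ shows that $-RH_{v,v+1}=G_{v,v+1}G_{v+1,v+1}^{-1}$. Hence $G_{v|v+1}=R$, which is (b). Also $G_{vw}=G_{v,v+1}G_{v+1,v+1}^{-1}G_{v+1,w}$, and (a) follows by induction. ∎

## 3. ROBUSTNESS OF MULTILEVEL SIF PRECONDITIONING FOR BLOCK H-MATRICES

### 3.1. Positive definiteness and singular values of the scaled off-diagonal blocks

The main result says that the approximate factorization of $A$ is controlled at every node by the exact factorization of $J$.

**Theorem 3.1.** *Let $A$ be a block tridiagonal block H-matrix with SPD comparison matrix $J$. For every tree and every choice of admissible compressions, the multilevel SIF scheme does not break down. Moreover:*

*(i) At every nonleaf node, $\|C_p\|\le s_p<1$.*

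*(ii) For every node $p$ and all $v,w\in p$,*
$$\|A_{vv}^{1/2}G^p_{vw}A_{ww}^{1/2}\|\le g^p_{vw},\qquad \rho_{vw}(G^p)\le\rho_{vw}(g^p).$$

*(iii) If $c$ is a child of $p$ and $v\in c$, then*
$$G^c_{vv}\preceq G^p_{vv}\preceq\frac{g^p_{vv}}{g^c_{vv}}\,G^c_{vv}.$$

*Proof.* By the two reductions, assume that $A_{vv}=I$ and that each leaf is a single block. At a leaf, $G^p=I$ and $g^p=1$, so (ii) holds. Suppose now that $\tilde A_i,\tilde A_j$ are SPD and satisfy (ii).

*The scaled block.* Since $X\preceq g^i_{kk}I$, $Y\preceq g^j_{k+1,k+1}I$, and $\|B_k\|\le\mu_k$, we have $\|K_p\|\le s_p$. This is (i). By (3), $\|\tilde K_p\|\le s_p<1$, so $\tilde A_p$ is SPD.

*The diagonal blocks of the inverse.* For $v\in i$, (4) gives
$$G^p_{vv}=G^i_{vv}+G^i_{vk}X^{-1/2}\left[(I-\tilde K_p\tilde K_p^T)^{-1}-I\right]X^{-1/2}G^i_{kv}.$$
The matrix in brackets lies between $0$ and $qI$, where $q=s_p^2/(1-s_p^2)$. Therefore
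$$G^i_{vv}\preceq G^p_{vv}\preceq\left(1+q\,\rho_{vk}(G^i)^2\right)G^i_{vv}\preceq\left(1+q\,\rho_{vk}(g^i)^2\right)G^i_{vv}.$$
The same formula applied to $J$ gives $g^p_{vv}=(1+q\,\rho_{vk}(g^i)^2)\,g^i_{vv}$. This proves (iii) for $c=i$, and hence $G^p_{vv}\preceq g^p_{vv}I$. Reversing the order of the blocks gives the case $c=j$.

*Adjacent indices in one child.* Let $v,v+1\in i$. By Lemma 2.2(b), $G^p_{v|v+1}=G^i_{v|v+1}$ and $g^p_{v|v+1}=g^i_{v|v+1}$. Using (5), the induction hypothesis, and (iii), we obtain
$$G^p_{v|v+1}=G^i_{v|v+1}\succeq\frac{g^i_{v|v+1}}{g^i_{vv}}\,G^i_{vv}\succeq\frac{g^p_{v|v+1}}{g^p_{vv}}\,G^p_{vv}=\left(1-\rho_{v,v+1}(g^p)^2\right)G^p_{vv}.$$
Thus $\rho_{v,v+1}(G^p)\le\rho_{v,v+1}(g^p)$. The case $v,v+1\in j$ again follows by reversal.

*The indices at the cut.* By (4), $\rho_{k,k+1}(G^p)=\rho_{12}((I-\mathcal K)^{-1})$. An SVD of $\tilde K_p$ shows that this equals $\|\tilde K_p\|$. In the same way, $\rho_{k,k+1}(g^p)=s_p\ge\|\tilde K_p\|$.

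The second inequality in (ii) now holds for all adjacent indices in $p$, and Lemma 2.2(a) extends it to all pairs. Finally,
$$\|G^p_{vw}\|\le\|G^p_{vv}\|^{1/2}\rho_{vw}(G^p)\,\|G^p_{ww}\|^{1/2}\le g^p_{vw}.$$
This completes the induction. ∎

Part (iii) has a useful monotone form. With $A_{vv}=I$, define
$$\Gamma^p_v=g^p_{vv}(G^p_{vv})^{-1}.$$
Then, for a child $c$ of $p$ and $v\in c$,
$$I\preceq\Gamma^c_v\preceq\Gamma^p_v\preceq\frac{g^p_{vv}}{g^c_{vv}}\,\Gamma^c_v.\tag{6}$$
Also, by the definitions,
$$K_p/s_p=(\Gamma^i_k)^{-1/2}(B_k/\mu_k)(\Gamma^j_{k+1})^{-1/2}.\tag{7}$$

Let $C_p^\circ$ be the exactly scaled off-diagonal block of the principal submatrix of $A$ on the two leaves that meet at the cut of $p$. Let $s_p^\circ>0$ be the norm of the corresponding block for $J$.

**Corollary 3.1.** *Under the conditions of Theorem 3.1,*
$$\tilde A\succeq\lambda_{\min}(J)\operatorname{diag}(A_{11},\dots,A_{MM}),$$
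*and for every nonleaf node $p$ and every $t$,*
$$\frac{\sigma_t(C_p)}{s_p}\le\frac{\sigma_t(C_p^\circ)}{s_p^\circ}\le\frac{\sigma_t(A_{kk}^{-1/2}B_kA_{k+1,k+1}^{-1/2})}{\mu_k}.\tag{8}$$

*Proof.* Assume $A_{vv}=I$. The blockwise bounds in (ii) give $\|\tilde A^{-1}\|\le\|J^{-1}\|$, which is the first claim.

Each quantity in (8) is the $t$th singular value of a matrix of the form (7). The matrices $\Gamma$ are taken at the children of $p$, at the adjacent leaves, and at the single blocks $k,k+1$, respectively. By (6), they decrease in this order. If $\Gamma'\preceq\Gamma$, then $\Gamma^{-1/2}\Gamma'^{1/2}$ is a contraction, and (8) follows. ∎

Thus all the singular values met by the multilevel scheme can be bounded in advance from two adjacent leaves, whatever errors were made at lower levels.

### 3.2. Discretized problems

Let $\mathcal D\subset\mathbb Z^{d-1}\times\{1:M\}$ be any finite set with nonempty slices, where $d\ge2$. Extend grid functions by zero outside $\mathcal D$, and define $A$ by
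$$u^TAu=\sum_{\{x,y\}}\gamma_{xy}(u_x-u_y)^2+\sum_{x\in\mathcal D}V_xu_x^2,\tag{9}$$
where the first sum runs over the edges of $\mathbb Z^d$. Assume that all edges between slices $k$ and $k+1$ have a common weight $\beta_k>0$, for $0\le k\le M$. The weights within the slices and the values $V_x$ are arbitrary nonnegative numbers. The diagonal blocks of $A$ correspond to the slices.

**Corollary 3.2.** *The matrix in (9) is a block H-matrix, so the SIF scheme is breakdown free for every tree and all admissible compressions. If $\beta_k\equiv1$, then $A$ is block diagonally dominant.*

*Proof.* We have $A_{kk}\succeq(\beta_{k-1}+\beta_k)I$ and $\|B_k\|\le\beta_k$. Take
$$\mu_k=\beta_k\big/\sqrt{(\beta_{k-1}+\beta_k)(\beta_k+\beta_{k+1})}.$$
Then $J$ is diagonally congruent to the one-dimensional Dirichlet matrix with weights $\beta_k$, which is SPD. If $\beta_k\equiv1$, then $\mu_k=1/2$. ∎

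**Remark 1.** The model problems of [1] are the case of a box, unit weights, and $V=0$. Hence Corollary 3.2 contains [1, Theorem 4.2]. For those problems with a fixed rank $r\ge1$, [1, Theorem 4.1 and Corollary 4.1] show that the $r$ leading singular values are preserved exactly. With the smallest permitted $\mu_k$, this gives equality in Theorem 3.1(i). For general block H-matrices we claim only the inequalities (i) and (8).

### 3.3. Sharpness of the block H-matrix condition

The condition $\lambda_{\min}(J)>0$ cannot be replaced by $\lambda_{\min}(J)>-\epsilon$, even for five-point matrices.

**Proposition 3.1.** *Let $\epsilon>0$ and $0<\tau<1$. There is an SPD five-point Stieltjes matrix on a $2\times8$ grid that has a comparison matrix with $\lambda_{\min}(J)>-\epsilon$, and for which the 3-level SIF scheme with rank one discards only singular values below $\tau$ but breaks down.*

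*Proof.* Let $f_\pm=(1,\pm1)^T/\sqrt2$. For a small $\beta>0$, define $\alpha>0$ by $2\alpha^2=1-\beta^2/(1+\tau/4)$, and put
$$T=2f_+f_+^T+\frac2\tau f_-f_-^T,\qquad y_\pm=\alpha f_+\pm\beta f_-,\qquad x_\pm=T^{1/2}y_\pm.$$
The vectors $x_\pm$ have positive entries when $\beta$ is small. For $\xi>0$, take $B_k=I_2$ for all $k$, and
$$A_{22}=(x_+x_+^T+\xi I)^{-1},\qquad A_{33}=A_{44}=T,\qquad A_{55}=(x_-x_-^T+\xi I)^{-1}.$$
Let the other four diagonal blocks be $T/\xi$. This is a five-point matrix with nonpositive off-diagonal entries.

Scale the diagonal blocks to $I$ and let $\xi\to0$. The scaled couplings tend to
$$B_2=\frac{x_+}{\|x_+\|}y_+^T,\qquad B_3=\tfrac12f_+f_+^T+\sigma f_-f_-^T,\qquad B_4=y_-\frac{x_-^T}{\|x_-\|},$$
with $\sigma=\tau/2$, and the others tend to zero. Eliminate blocks 3 and 4 from the limiting matrix. The eigenvalues of the Schur complement are $1$ and
$$1-2\alpha^2-\frac{\beta^2}{1+\sigma},\qquad 1-\frac{2\alpha^2}{3}-\frac{\beta^2}{1-\sigma}.\tag{10}$$
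Both numbers are positive for $\sigma=\tau/2$ and small $\beta$. The limiting matrix is therefore SPD.

Apply the scheme to the limiting matrix. At the finest level, the only change is to replace $\sigma$ by $0$. At the next level, the only nonzero scaled block has rank one and squared norm $4\alpha^2/3+\beta^2<1$, so nothing changes. With $\sigma=0$, the first number in (10) is negative. An exact compression at the root would thus give an indefinite matrix. By (1), the rank-one scaled block at the root has norm greater than 1, and the scheme breaks down.

Rank-one truncation is continuous at the zero matrix and at any matrix whose largest singular value is simple. Hence, for small $\xi>0$, $A$ is SPD, the discarded singular values are below $\tau$, and breakdown still occurs.

Finally, as $\beta\to0$, the three nonzero limiting coupling norms tend to $1/\sqrt2,\ 1/2,\ 1/\sqrt2$. The corresponding $4\times4$ comparison matrix has the positive null vector $(1,\sqrt2,\sqrt2,1)^T$, so it is positive semidefinite. Choosing $\beta$ and then $\xi$ small gives $\lambda_{\min}(J)>-\epsilon$. ∎

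## 4. EFFECTIVENESS OF MULTILEVEL SIF PRECONDITIONING

In this section the scheme uses truncated SVDs. At a node $p$, write
$$K_p=\tilde K_p+\hat U\hat\Sigma\hat V^T,$$
where $\hat\Sigma$ is the square diagonal matrix of discarded singular values. The matrices $\hat U,\hat V$ have orthonormal columns, with $\hat U^T\tilde K_p=0$ and $\tilde K_p\hat V=0$. We assume that, for some $0<\tau<1$,
$$\|\hat\Sigma\|\le\tau s_p\quad\text{at every nonleaf node }p.\tag{11}$$
By Theorem 3.1(i), the usual relative tolerance $\|\hat\Sigma\|\le\tau\|C_p\|$ implies (11). Put
$$\eta=1-\tau,\qquad \chi=\frac{1+\tau}{1-\tau}.$$

### 4.1. A bound independent of the condition number of the matrix

The *height* of a node is its largest distance to a leaf below it. Let $l$ be the height of the root. Let $A^{(h)}$ be the matrix obtained by performing the truncations at heights at most $h$ and using exact compressions above. Then $A^{(0)}=A$ and $A^{(l)}=\tilde A$.

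**Theorem 4.1.** *Let $A$ be a block tridiagonal block H-matrix, and suppose (11) holds. For any tree of height $l$,*
$$(1-\tau)A^{(h)}\preceq A^{(h-1)}\preceq(1+\tau)A^{(h)},\qquad 1\le h\le l.\tag{12}$$
*Consequently, the eigenvalues of $\tilde A^{-1}A$ lie in $[(1-\tau)^l,(1+\tau)^l]$, and $\kappa(\tilde A^{-1}A)\le\chi^l$.*

*Proof.* Keep the truncations below height $h$, and use exact compressions above it. At each node of height $h$, use
$$\tilde K_p\pm\tau^{-1}\hat U\hat\Sigma\hat V^T,$$
with the same sign at all these nodes. This matrix has norm at most $s_p$, so it is admissible. By (2), the result of this run is
$$A^{(h)}\pm\tau^{-1}\left(A^{(h-1)}-A^{(h)}\right).$$
Theorem 3.1 shows that it is SPD for both signs. This gives (12), and the other claims follow by iteration. ∎

### 4.2. Bounds independent of the number of levels

In this subsection, $A$ is block diagonally dominant, $\mu_k=1/2$, and all leaves have depth $l$. The leaves may have different sizes.

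We scale $A$ to have identity diagonal blocks and then double both $A$ and $J$. Thus
$$A_{vv}=2I,\qquad\|B_k\|\le1,\qquad J=\operatorname{tridiag}(-1,2,-1).$$
Doubling leaves $K_p$, $s_p$, and $\Gamma^p_v$ unchanged. The first bound in Theorem 3.1(ii) now reads $\|G^p_{vw}\|\le g^p_{vw}$, and (7) holds with $B_k$ in place of $B_k/\mu_k$. If $p=\{a:b\}$ has $n$ blocks, then
$$g^p_{aa}=g^p_{bb}=\frac n{n+1},\qquad g^p_{ab}=\frac1{n+1},\qquad\rho_{ab}(g^p)=\frac1n.\tag{13}$$

For a block vector $u$ with restriction $u_p$, define
$$\tilde{\mathcal N}_p(u)=u_p^T\tilde A_pu_p-\|u_a\|^2-\|u_b\|^2.$$
This is the energy on $p$ with Neumann conditions at its two ends. Let $\tilde{\mathcal N}_p^*(u)$ be its minimum over all vectors with the same end blocks $u_a,u_b$. Also put
$$e_k(u)=\|u_k\|^2+\|u_{k+1}\|^2-2u_k^TB_ku_{k+1}\ge0,\qquad d_p(u)=2u_k^T(B_k-\tilde B_k)u_{k+1}.$$
Then
$$\tilde{\mathcal N}_p=\tilde{\mathcal N}_i+e_k+\tilde{\mathcal N}_j+d_p.\tag{14}$$

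The aim is to bound the sum of the errors $d_p$ over all levels at once. The first lemma controls $\Gamma^p_v-I$ by the energy.

**Lemma 4.1.** *For every node $p=\{a:b\}$ and $v\in\{a,b\}$,*
$$\tilde{\mathcal N}^*_p(u)\ge u_v^T(\Gamma^p_v-I)u_v\ge0.$$

*Proof.* By symmetry, take $v=b$. Let $p$ have $n$ blocks, and write $G=G^p$. Since $G_{aa}\preceq\frac n{n+1}I$, the matrix $H=\tilde A_p-E_aE_a^T$ is SPD, and $(I-G_{aa})^{-1}\preceq nG_{aa}^{-1}$. The Woodbury formula and $\rho_{ab}(G)\le1/n$ give
$$(H^{-1})_{bb}=G_{bb}+G_{ba}(I-G_{aa})^{-1}G_{ab}\preceq\left(1+\frac1n\right)G_{bb}=(\Gamma^p_b)^{-1}.$$
Hence $u_p^THu_p\ge u_b^T\Gamma^p_bu_b$. Subtract $\|u_b\|^2$ and minimize over the interior blocks. Nonnegativity follows from $\Gamma^p_b\succeq I$. ∎

The second lemma shows that a truncation far from both ends of a node can increase the minimal energy only slightly.

**Lemma 4.2.** *If both children of $p$ have at least $n\ge3$ blocks, then*
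$$\left(1-\frac3{n\eta}\right)\tilde{\mathcal N}^*_p(u)\le\tilde{\mathcal N}^*_i(u)+e_k(u)+\tilde{\mathcal N}^*_j(u).$$

*Proof.* Use the notation of Lemma 2.1, and put
$$\Phi=Z\operatorname{diag}(\hat U,\hat V),\qquad E=\begin{pmatrix}E_a&E_b\end{pmatrix},\qquad\mathcal G=E^TG^pE,\qquad F=\Phi^TG^pE.$$
Since $\mathcal K\operatorname{diag}(\hat U,\hat V)=0$, (4) gives $G^p\Phi=\bar G\Phi$ and $\Phi^TG^p\Phi=I$. We bound $F$ in two ways.

First, replace $\tilde K_p$ by either of the admissible matrices $\tilde K_p\pm s_p\hat U\hat V^T$. By (4), $\mathcal G$ becomes
$$\mathcal G^\pm=\mathcal G+F^T\left[\begin{pmatrix}I&\mp s_pI\\ \mp s_pI&I\end{pmatrix}^{-1}-I\right]F.$$
Theorem 3.1(ii) and (13) give $\|\mathcal G^\pm\|\le g^p_{aa}+g^p_{ab}=1$. Averaging over the signs gives
$$\mathcal G+\frac{s_p^2}{1-s_p^2}F^TF\preceq I.$$
Since $s_p\ge n/(n+1)$,
$$F^TF\preceq\frac{2n+1}{n^2}(I-\mathcal G).\tag{15}$$

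Second,
$$F=\operatorname{diag}\left(\hat U^TX^{-1/2}G^i_{ka},\ \hat V^TY^{-1/2}G^j_{k+1,b}\right).$$
Both $\rho_{ak}(G^i)$ and $\rho_{k+1,b}(G^j)$ are at most $1/n$. Also $\bar G\preceq2G^p$ by (1). Thus
$$F^TF\preceq\frac1{n^2}E^T\bar GE\preceq\frac2{n^2}\mathcal G.\tag{16}$$

For any vector $f$, write $f=\mathcal Gf+(I-\mathcal G)f$. Apply (15) to the first term and (16) to the second. The triangle and Cauchy–Schwarz inequalities yield
$$\|Ff\|^2\le\frac{2n+3}{n^2}f^T\left[\mathcal G^2(I-\mathcal G)+\mathcal G(I-\mathcal G)^2\right]f\le\frac3nf^T(\mathcal G-\mathcal G^2)f.\tag{17}$$

Now choose $f$ with $\mathcal Gf=E^Tu_p$, and split $u_p=u'+u''$ with $u'=G^pEf$. Then $u''$ has zero end blocks and $(u'')^T\tilde A_pu'=0$. Consequently,
$$\tilde{\mathcal N}_p(u)=\tilde{\mathcal N}^*_p(u)+(u'')^T\tilde A_pu'',\qquad\tilde{\mathcal N}^*_p(u)=f^T(\mathcal G-\mathcal G^2)f.$$
Let $x=\|\Phi^Tu'\|=\|Ff\|$ and $y=\|\Phi^Tu''\|$. From $\Phi^TG^p\Phi=I$ we get $y^2\le(u'')^T\tilde A_pu''$. From (2) and (11) we get $d_p(u)\le\tau\|\Phi^Tu_p\|^2\le\tau(x+y)^2$. Therefore, by (14) and (17),
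$$\begin{aligned}\tilde{\mathcal N}_i(u)+e_k(u)+\tilde{\mathcal N}_j(u)&\ge\tilde{\mathcal N}^*_p(u)+y^2-\tau(x+y)^2\\&\ge\tilde{\mathcal N}^*_p(u)-\frac\tau\eta x^2\ \ge\ \left(1-\frac3{n\eta}\right)\tilde{\mathcal N}^*_p(u).\end{aligned}$$
Minimizing over the interior blocks of $i$ and $j$ finishes the proof. ∎

We can now sum the errors from all the upper levels.

**Lemma 4.3.** *Let $0\le h<l$. Suppose every node of height $h$ has at least $n$ blocks, where $n\eta\ge12$. With $\omega=(1+7/\sqrt{n\eta})^2$,*
$$-\frac{\omega\tau}{1+\tau}A^{(h)}\preceq\tilde A-A^{(h+1)}\preceq\frac{\omega\tau}{1-\tau}A^{(h)}.$$

*Proof.* Fix $u$ and omit it from the notation. Define $\mathcal N_p=\tilde{\mathcal N}_p$ at height $h$, and $\mathcal N_p=\mathcal N_i+e_k+\mathcal N_j$ at greater heights. All these terms are nonnegative. The value at the root is
$$\mathcal N=u^TA^{(h)}u-\|u_1\|^2-\|u_M\|^2\le u^TA^{(h)}u.$$
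A node of height $h+t$ has at least $2^tn$ blocks, and
$$\prod_{t\ge0}\left(1-\frac3{2^tn\eta}\right)\ge1-\frac6{n\eta}\ge\frac12.$$
Repeated use of Lemma 4.2 therefore gives
$$\tilde{\mathcal N}^*_c\le2\mathcal N_c\quad\text{for every node $c$ of height at least $h$}.\tag{18}$$

*The error at one node.* Let $p$ have height $h+t_p+1$ with $t_p\ge1$. For $0\le t\le t_p$, let $i_t$ and $j_t$ be the nodes of height $h+t$ that contain $k$ and $k+1$, respectively. Put
$$z=\begin{pmatrix}u_k\\u_{k+1}\end{pmatrix},\qquad\Gamma_t=\operatorname{diag}(\Gamma_k^{i_t},\Gamma_{k+1}^{j_t}),\qquad W_t=\Gamma_t-\begin{pmatrix}0&B_k\\B_k^T&0\end{pmatrix}.$$
Write $\Gamma$ and $W$ for the matrices with $t=t_p$. By (6) and (7), $0\preceq W_0\preceq W$ and
$$\Gamma^{-1/2}W\Gamma^{-1/2}=I-S,\qquad S=\frac1{s_p}\begin{pmatrix}0&K_p\\K_p^T&0\end{pmatrix}.$$
The projector $P=\operatorname{diag}(\hat U\hat U^T,\hat V\hat V^T)$ commutes with $S$, and $\|SP\|\le\tau$. With $\zeta=\Gamma^{1/2}z$, (2) gives $d_p=\zeta^TSP\zeta$. Define $\phi_p=\zeta^T(I-S)P\zeta$. Diagonalizing $S$ on the range of $P$ shows that
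$$-\frac\tau{1+\tau}\phi_p\le d_p\le\frac\tau{1-\tau}\phi_p.\tag{19}$$

*Splitting $\phi_p$ by scale.* Let $R$ be the inverse of $I-S$ on the range of $P$, extended by zero on the orthogonal complement. Put $\Psi=\Gamma^{-1/2}R^{1/2}$. Then
$$\phi_p=\|\Psi^TWz\|^2,\qquad\Psi^TW\Psi=P,\qquad\Psi^T\Gamma\Psi=R\preceq\eta^{-1}I.$$
With $\Delta_t=\Gamma_{t+1}-\Gamma_t\succeq0$, we have $W=W_0+\sum_{t<t_p}\Delta_t$, and so
$$\sqrt{\phi_p}\le\|\Psi^TW_0z\|+\sum_{t=0}^{t_p-1}\|\Psi^T\Delta_tz\|.\tag{20}$$
For any $H\succeq0$, $\|\Psi^THz\|^2\le\|\Psi^TH\Psi\|\,z^THz$. Taking $H=W_0$ and using Lemma 4.1 gives
$$\|\Psi^TW_0z\|^2\le z^TW_0z=z^T(\Gamma_0-I)z+e_k\le\mathcal N_{i_0}+e_k+\mathcal N_{j_0}.\tag{21}$$
By (6) and (13), $\Delta_t\preceq(2^tn)^{-1}\Gamma$ and $\Delta_t\preceq\Gamma_{t+1}-I$. Taking $H=\Delta_t$ and using Lemma 4.1 and (18) gives
$$\|\Psi^T\Delta_tz\|^2\le\frac{z^T(\Gamma_{t+1}-I)z}{2^tn\eta}\le\frac{2(\mathcal N_{i_{t+1}}+\mathcal N_{j_{t+1}})}{2^tn\eta}.\tag{22}$$

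*Summing over the nodes.* All sums over $p$ below range over the nodes of height at least $h+2$. A node of height $h$ has one end at the cut of its parent, so it borders at most one of the cuts being summed. The right-hand sides of (21) therefore add up to at most $\mathcal N$.

For fixed $t$, a node of height $h+t+1$ borders at most two cuts. The right-hand sides of (22) therefore add up to at most $4\mathcal N/(2^tn\eta)$. Minkowski's inequality applied to (20) yields
$$\Big(\sum_p\phi_p\Big)^{1/2}\le\Big(1+\frac2{\sqrt{n\eta}}\sum_{t\ge0}2^{-t/2}\Big)\sqrt{\mathcal N}\le\sqrt{\omega\mathcal N}.$$
Since $u^T(\tilde A-A^{(h+1)})u=\sum_pd_p$, the lemma follows from (19). ∎

**Theorem 4.2.** *Let $A$ be block tridiagonal and block diagonally dominant. Suppose all leaves have the same depth $l$, and the truncated SVDs satisfy (11) with $\mu_k=1/2$.*

*(a) For all $l$ and all leaf sizes,*
$$\kappa(\tilde A^{-1}A)\le\chi^{\,15+3\log_2\chi}.$$

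*(b) If every leaf has at least $m$ diagonal blocks and $\delta\equiv25/\sqrt{m(1-\tau)}<1$, then for all $l$,*
$$\frac{1-\delta\tau}{1+\tau}A\preceq\tilde A\preceq\frac{1+\delta\tau}{1-\tau}A,\qquad\kappa(\tilde A^{-1}A)\le\frac{1+\delta\tau}{1-\delta\tau}\,\chi.$$

*Proof.* (a) Let $h=\lceil\log_2(441/\eta^3)\rceil$. Since $1/\eta\le\chi$, we have $h\le10+3\log_2\chi$. If $l\le h+1$, Theorem 4.1 gives the result.

Otherwise, apply Lemma 4.3 with $n=2^h$. Then $\omega\le(1+\eta/3)^2\le1+\eta$. Also $A^{(h)}\preceq(1+\tau)A^{(h+1)}$ by (12). Hence
$$(1-\omega\tau)A^{(h+1)}\preceq\tilde A\preceq(1+\omega\tau\chi)A^{(h+1)}.$$
Here $1-\omega\tau\ge\eta^2\ge\chi^{-2}$ and $1+\omega\tau\chi\le1+4\tau/\eta^2=\chi^2$. By (12), $\kappa((A^{(h+1)})^{-1}A)\le\chi^{h+1}$. Thus $\kappa(\tilde A^{-1}A)\le\chi^{h+5}$, as required.

(b) Split each leaf into two nearly equal halves with an exact compression. For the refined tree, $A^{(0)}=A^{(1)}=A$. Apply Lemma 4.3 with $h=0$ and $n=\lfloor m/2\rfloor$. Since $m\eta>625$, we have $n\ge0.49m$ and $n\eta\ge12$. Therefore $7/\sqrt{n\eta}\le0.4\delta$, and $\omega\le1+\delta$. The stated bounds follow. ∎

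**Remark 2.** Part (b) is asymptotically sharp. If the largest discarded singular value in a one-level scheme is $\tau s_p$, the condition number is exactly $(1+\tau s_p)/(1-\tau s_p)$ [1, equation (11)]. Since $1-s_p\le1/(m+1)$, its ratio to $\chi$ tends to 1 as $m(1-\tau)\to\infty$. In this regime, adding any number of levels changes the worst-case condition number only by a factor $1+o(1)$.

### 4.3. Fixed-rank preconditioning for discretized problems

Corollary 3.1 turns a prescribed rank into a tolerance, so Theorem 4.2 also gives a priori bounds in terms of the rank.

**Corollary 4.1.** *Let $A$ be as in (9), with $\mathcal D\subset\{1:N\}^{d-1}\times\{1:M\}$, $\beta_k\equiv1$, and all weights within the slices at least 1. Suppose all leaves have the same depth and every truncation uses rank $r<N^{d-1}$. Put*
$$\vartheta=\frac{(r+1)^{1/(d-1)}}{N+1}.$$

*(a) Theorem 4.2(a) holds with $\tau=(1+2\vartheta^2)^{-1/2}$. In particular, $\kappa(\tilde A^{-1}A)$ is bounded in terms of $\vartheta$ alone.*

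*(b) If every leaf has at least $7500/\vartheta$ slices, then $\kappa(\tilde A^{-1}A)\le18/\vartheta$.*

*Proof.* We work with the unscaled matrix. In the order $\preceq$, it dominates the principal submatrix on $\mathcal D$ of the discrete Laplacian on the full box. The diagonal block $T$ of that Laplacian has eigenvalues
$$2+\sum_{t=1}^{d-1}4\sin^2\frac{\nu_t\pi}{2(N+1)},\qquad\nu\in\{1:N\}^{d-1}.$$
Among any $r+1$ distinct multi-indices, one has a component at least $(r+1)^{1/(d-1)}$. Since $\sin(\pi x/2)\ge x$ on $[0,1]$, all but at most $r$ eigenvalues of $T$ are at least $2+4\vartheta^2$.

(a) By interlacing and monotonicity, the same holds for each $A_{kk}$. Also $A_{k+1,k+1}\succeq2I$ and $\|B_k\|\le1$. With $t=r+1$, the last quantity in (8) is therefore at most $(1+2\vartheta^2)^{-1/2}$. This gives (11).

(b) Let $m$ be the smallest leaf size. Let the two leaves at a cut have $n$ and $n'$ slices, and let $X^\circ,Y^\circ$ be the diagonal blocks of their inverses next to the cut. The inverse of a principal submatrix of an SPD matrix is dominated by the corresponding principal submatrix of the inverse. So $X^\circ$ and $Y^\circ$ are dominated by principal submatrices of their counterparts for the full-width Laplacian on $n$ and $n'$ slices.

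The eigenvalues of those counterparts are the last diagonal entries of $\operatorname{tridiag}(-1,\lambda,-1)^{-1}$, where $\lambda\ge2$ runs over the eigenvalues of $T$. They are generated from $0$ by the recursion $x\mapsto1/(\lambda-x)$. If
$$\lambda\ge2+4\vartheta^2\ge(1+\vartheta)^2+(1+\vartheta)^{-2},$$
this recursion stays below $(1+\vartheta)^{-2}$. Thus
$$\sigma_{r+1}(X^\circ)\le(1+\vartheta)^{-2},\qquad\|Y^\circ\|\le\frac{n'}{n'+1},\qquad(s_p^\circ)^2=\frac n{n+1}\cdot\frac{n'}{n'+1}.$$
By (8), together with $m\vartheta\ge2$ and $\vartheta<1$,
$$\frac{\sigma_{r+1}(C_p)}{s_p}\le\frac{\sqrt{1+1/m}}{1+\vartheta}\le\frac{1+\vartheta/4}{1+\vartheta}\le1-\frac\vartheta3.$$
Apply Theorem 4.2(b) with $\tau=1-\vartheta/3$. Then $\delta\le1/2$ and $\chi\le6/\vartheta$, which gives the result. ∎

For the 2D model problem, [1, Corollaries 3.2 and 3.3] show that the one-level condition number tends to $\sqrt{1+\sin^{-2}(\pi\vartheta/2)}$ as the two leaves grow. This is of order $1/\vartheta$, so the order in (b) is optimal. Under the conditions of (b), it persists for any number of levels, on irregular domains, and with arbitrarily large coefficient jumps within the slices.

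## 5. CONCLUSIONS

The unconditional robustness found in [1] does not depend on the separability of the model problems. It holds for all block tridiagonal block H-matrices, and it can fail arbitrarily close to that class. The same comparison theorem removes $\kappa(A)$ from the multilevel condition number bound. Under block diagonal dominance, with leaves of equal depth, it also removes the number of levels.

The numerical constants in Section 4 have not been optimized. We do not know whether the bound in Theorem 4.2(a) can be made polynomial in $1/(1-\tau)$ for thin leaves. Dense matrices, and partitions that split the diagonal blocks, are not covered by this analysis.
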